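# The limits of consistent estimation of the density-weighted average derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider regression models on $\mathbb R^d$ in which, along almost every coordinate line, the design density $f$ is continuous, and $f$ and the regression function are locally absolutely continuous where $f>0$. Suppose that both sides of the integration by parts formula for the density-weighted average derivative converge absolutely in every coordinate direction. Suppose also that $E|Y|^p<\infty$ and $f\in L^s$ for given $p,s\geqslant1$. We prove that an estimator consistent throughout this class exists if and only if $p>1$ and either $d=1$ or $s>1$. For $d\geqslant 2$ and $s=1$, non-existence persists for binary responses with a positive, infinitely differentiable density and an infinitely differentiable regression function. Neither absolute convergence condition can be omitted. The same results hold for the unweighted average derivative.

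*Keywords:* Density-weighted average derivative; Universal consistency; Non-existence of consistent estimators; Orthogonal series method; Lower semicontinuity

## 1. Introduction

Powell et al. (1989) estimated the density-weighted average derivative by the kernel method. Prakasa Rao (1995) proved the consistency of an orthogonal series estimator for one regressor. His hypotheses include $EY^2<\infty$ and mean square convergence of the differentiated expansion of the density $f$, which forces $Ef'(X)^2<\infty$. Here we ask how far such a consistency theorem can be extended if any estimator is allowed.

Let $(X_i,Y_i)$, $1\leqslant i\leqslant N$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$ and $E(Y|X)=g(X)$. Fix $r\geqslant1$, write $F=f^r$, and put

$$\delta=E[f^{r-1}(X)\,\partial_1g(X)]=\int F\,\partial_1g .$$

For $r=2$ this is a coordinate of the density-weighted average derivative. For $r=1$ it is a coordinate of the average derivative of Stoker (1986) and Härdle and Stoker (1989). The usual estimators start from the identity

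$$\int F\,\partial_1g=-\int g\,\partial_1F. \tag{1.1}$$

Call a pair $(f,g)$ of Borel functions *regular* if $f$ is a probability density and, on almost every line parallel to a coordinate axis, $f$ is continuous and $f,g$ are locally absolutely continuous on $\{f>0\}$. Integrals containing derivatives are taken over $\{f>0\}$, and $|\nabla g|=\sum_j|\partial_jg|$.

Let $\Phi$ and $\Theta$ be convex, strictly increasing functions on $[0,\infty)$ that vanish at zero. We call $\Phi$ *superlinear* if $\Phi(t)/t\to\infty$ as $t\to\infty$. Let $\mathcal P(\Phi,\Theta)$ be the class of laws with a regular pair $(f,g)$ such that

(B1) $\int F|\nabla g|<\infty$;

(B2) $\int|g||\nabla F|<\infty$;

(B3) $E\Phi(|Y|)<\infty$;

(B4) $\int\Theta(f)<\infty$.

No bounds on these quantities are assumed known. Our main result is that *$\delta$ has an estimator consistent at every law in $\mathcal P(\Phi,\Theta)$ if and only if $\Phi$ is superlinear and either $d=1$ or $\Theta$ is superlinear.* Thus, for a binary response, (B1) and (B2) suffice with one regressor and do not suffice with two. We also show that neither (B1) nor (B2) can be dropped. Finally, Prakasa Rao's estimator, under his conditions on the size of the basis functions and the number of terms, is not consistent on the whole class, whichever basis is used.

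Later work has dealt mainly with rates and limit distributions, under boundedness or moment conditions on derivatives of $f$. See Schafgans and Zinde-Walsh (2010), Cattaneo et al. (2014, 2023) and, for wavelets, Chesneau et al. (2014). We know of no earlier result on the non-existence of pointwise consistent estimators of $\delta$.

Our methods have several antecedents. An abstract criterion for consistent estimability is due to Le Cam and Schwartz (1960), and related questions on testing are treated by Dembo and Peres (1994) and Devroye and Lugosi (2002). The idea of minimizing a lower semicontinuous functional over a neighbourhood of the data comes from Donoho (1988). The proof of Lemma 3 uses the blow-up method of Fonseca and Müller (1992). In Section 3, Case (ii) uses the perturbation of Bahadur and Savage (1956), and the randomly chosen alternatives are in the spirit of Ritov and Bickel (1990).

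## 2. Consistency of a minimum variation estimator

Throughout this section $\Phi$ is superlinear, and so is $\Theta$ if $d\geqslant2$. The function $\omega(t)=t/\Phi(t)$ is then nonincreasing and tends to zero. Write $\nu=fg$ and $z=(F,g)$. For $\xi\in\mathbb R^2$, let

$$\ell(z,\xi)=|g||\xi_1|+F|\xi_2|.$$

For a regular pair define

$$\Psi(f,g)=2\sum_{j=1}^d\int\ell(z,\partial_jz)+\int f\,\Phi(|g|)+\int\Theta(f), \tag{2.1}$$

where the last term is omitted if $d=1$. We shall prove that both $\Psi+\delta$ and $\Psi-\delta$ are weakly lower semicontinuous along sequences on which $\Psi$ is bounded. It will follow that a fit to the data with nearly minimal $\Psi$ has nearly the correct $\delta$.

**Lemma 1.** *Consider a line on which $f,g$ have the regularity above and $f$ and $\ell(z,z')$ are integrable. Then $w=Fg$ tends to zero at both ends of each component of $\{f>0\}$. In particular, $\sup|w|\leqslant\int\ell(z,z')$ on this line.*

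**Proof.** Since $|w'|\leqslant\ell(z,z')$, the function $w$ has a limit at each end. If the limit is not zero, the identity $|gF'|=|w||(\log F)'|$ shows that $\log F$ has a finite limit there. This contradicts the continuity of $f$ at a finite end, and its integrability at an infinite end. $\square$

By Fubini's theorem, (B1) and (B2) therefore imply (1.1) without any boundary condition.

In the next two lemmas, $(f_n,g_n)$ and $(f,g)$ are regular pairs such that $\Psi(f,g)<\infty$ and

$$\Psi(f_n,g_n)\leqslant c,\qquad \int\psi f_n\to\int\psi f,\qquad\int\psi\nu_n\to\int\psi\nu\quad\text{for all }\psi\in C_c(\mathbb R^d). \tag{2.2}$$

**Lemma 2.** *Along a subsequence, $z_n\to z$ almost everywhere on $\{\nu\neq0\}$.*

**Proof.** Let $D=\{(F,g):F>0,\ g\neq0\}$, and let $h\in C_c^1(D)$ be extended by zero. The function $h(z_n)$ is locally absolutely continuous on almost every coordinate line, because on such a line it vanishes near each zero of $f_n$. Since $F$ and $|g|$ are bounded below on the support of $h$,

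$$|\partial_jh(z_n)|\leqslant c_h\,\ell(z_n,\partial_jz_n). \tag{2.3}$$

Hence $h(z_n)$ is bounded in $W^{1,1}$ of every ball.

Identify all points outside $D$ with the point $\infty$ of the one-point compactification of $D$. Choose countably many $h$ that separate the points of $D\cup\{\infty\}$. By Rellich's theorem and a diagonal argument, there is a subsequence along which all these $h(z_n)$ converge almost everywhere. Along it, $z_n$ converges almost everywhere in $D\cup\{\infty\}$.

Let $A$ be the set where the limit lies in $D$, and write the limit there as $z_*=(f_*^r,g_*)$. It is enough to show that, almost everywhere,

$$\nu=0\ \text{ off }A,\qquad \nu=f_*g_*\ \text{ on }A,\qquad f=f_*\ \text{ on }A. \tag{2.4}$$

For $K>0$,

$$\int_{\{|g_n|>K\}}|\nu_n|\leqslant c\,\omega(K). \tag{2.5}$$

Fix $\eta>0$. The sets $\{f_n>K\}$ and $\{|g_n|>K,\ |\nu_n|>\eta\}$ have measures at most $1/K$ and $c\omega(K)/\eta$. At the other points where $|\nu_n|>\eta$, both $f_n$ and $|g_n|$ lie in $[\eta/K,K]$, so $z_n$ lies in a fixed compact subset of $D$. For almost every point off $A$, this happens for only finitely many $n$. Thus $\nu_n\to0$ locally in measure off $A$. On $A$ we have $\nu_n\to f_*g_*$.

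Next, the $\nu_n$ are uniformly integrable on bounded sets. By (2.5), it suffices to consider $\{|g_n|\leqslant K\}$. If $d\geqslant2$, then $|\nu_n|\leqslant Kf_n$ there, and the $f_n$ are uniformly integrable because $\int\Theta(f_n)\leqslant c$. If $d=1$, Lemma 1 gives

$$|\nu_n|^r=|F_ng_n||g_n|^{r-1}\leqslant cK^{r-1}$$

there. Vitali's theorem and (2.2) now give the first two assertions of (2.4). For the third we distinguish two cases.

*Case (i): $d\geqslant2$.* Uniform integrability and (2.2) imply that $f_n\to f$ weakly in $L^1$ of each bounded set. By Vitali's theorem, $f_n\to f_*$ in $L^1$ of each bounded subset of $A$. Hence $f=f_*$ almost everywhere on $A$.

*Case (ii): $d=1$.* Pass to a subsequence along which the measures $\lambda_n=\ell(z_n,z_n')\,dx$ converge vaguely to a finite measure $\lambda$. Let $x\in A$ be any point that is not an atom of $\lambda$, and let $\varepsilon>0$. Choose $h\in C_c^1(D)$ with $h(z_*(x))=1$, supported where $|F^{1/r}-f_*(x)|<\varepsilon$. Choose a compact interval $W$ centred at $x$ with $c_h\lambda(W)<1/2$.

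We have $\limsup\lambda_n(W)\leqslant\lambda(W)$ and $h(z_n(x))\to1$. So (2.3) shows that $h(z_n)>0$ throughout $W$ for large $n$, and hence $|f_n-f_*(x)|<\varepsilon$ on $W$. By (2.2) and the continuity of $f$, we get $|f(x)-f_*(x)|\leqslant\varepsilon$. As $\lambda$ has only countably many atoms, (2.4) follows. $\square$

**Lemma 3.** *For $\sigma=\pm1$,*

$$\liminf_{n\to\infty}\,(\Psi+\sigma\delta)(f_n,g_n)\geqslant(\Psi+\sigma\delta)(f,g).$$

**Proof.** Pass to a subsequence along which the lower limit is a limit and the conclusion of Lemma 2 holds. We treat the terms separately.

The conjugate function $\Phi^*(y)=\sup_{t\geqslant0}\{ty-\Phi(t)\}$ is finite and continuous on $[0,\infty)$, with $\Phi^*(0)=0$. We have

$$\int f\,\Phi(|g|)=\sup_{\psi\in C_c}\int\{\psi\nu-\Phi^*(|\psi|)f\}.$$

One inequality is Young's. For the other, take $\psi=\operatorname{sgn}(g)\Phi'_+(|g|)$ on $\{|g|\leqslant K,\ \|x\|\leqslant K\}$ and zero elsewhere, approximate it boundedly by continuous functions, and let $K\to\infty$. Each integral on the right is continuous under (2.2), so the left side is lower semicontinuous. The same argument applies to $\int\Theta(f)$ when $d\geqslant2$.

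For $\sigma\in\{-1,0,1\}$, put

$$\ell_\sigma(z,\xi)=2|g||\xi_1|+F(2|\xi_2|+\sigma\xi_2).$$

The remaining terms of $\Psi+\sigma\delta$ are $\int\ell_\sigma(z,\partial_1z)$ and $\int\ell_0(z,\partial_jz)$ for $j\geqslant2$. By Fubini's theorem and Fatou's lemma, it suffices to prove

$$\liminf\int\ell_\sigma(z_n,z_n')\geqslant\int\ell_\sigma(z,z') \tag{2.6}$$

on a line where all the pairs have the stated regularity and $z_n\to z$ almost everywhere on $\{\nu\neq0\}$.

We may assume that the left side of (2.6) is a finite limit and that $\mu_n=\ell_\sigma(z_n,z_n')\,dx$ converges vaguely to a measure $\mu$. Let $\mu'$ be the density of its absolutely continuous part. At almost every $x$ with $\nu(x)\neq0$, the function $z$ is differentiable, $z_n(x)\to z(x)$, and $\mu[x,y]/(y-x)\to\mu'(x)$ as $y\downarrow x$.

Fix such an $x$ and $\varepsilon\in(0,1)$. The function $\Lambda=\ell_\sigma(z(x),\cdot)$ is convex, positively homogeneous, and positive away from the origin. Choose a closed disc $V\subset D$ centred at $z(x)$ on which $\ell_\sigma(\cdot,\xi)\geqslant(1-\varepsilon)\Lambda(\xi)$ for all $\xi$.

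Let $y>x$ satisfy $z_n(y)\to z(y)$, as almost all $y$ near $x$ do. If $z_n$ stays in $V$ on $[x,y]$, Jensen's inequality gives

$$\mu_n[x,y]\geqslant(1-\varepsilon)\Lambda(z_n(y)-z_n(x)).$$

Otherwise, apply the same inequality up to the first time that $z_n$ reaches the boundary of $V$. For large $n$ this gives $\mu_n[x,y]\geqslant c_V$, where $c_V>0$ does not depend on $y$. Therefore

$$\mu[x,y]\geqslant\limsup\mu_n[x,y]\geqslant\min\{c_V,\ (1-\varepsilon)\Lambda(z(y)-z(x))\}.$$

Divide by $y-x$, let $y\downarrow x$, and then let $\varepsilon\downarrow0$. We obtain $\mu'(x)\geqslant\ell_\sigma(z(x),z'(x))$.

On $\{f>0,\ g=0\}$ we have $g'=0$, and hence $\ell_\sigma(z,z')=0$, almost everywhere. Since $\lim\mu_n(\mathbb R)\geqslant\int\mu'$, (2.6) follows. $\square$

We now define the estimator. Let $e_1,e_2,\ldots$ be the orthonormal basis of products of Hermite functions. Cramér's inequality gives $|e_l|\leqslant1$. The span of the $e_l$ is dense in $C_0(\mathbb R^d)$: if a finite signed measure $\mu$ annihilates it, then the Fourier transform of $e^{-\|x\|^2/2}\mu$ is entire and has all Taylor coefficients zero.

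Choose $q(N)\to\infty$ with $q(N)\leqslant N$. For $l\leqslant q(N)$, let $\hat a_l$ and $\hat b_l$ be the numbers

$$\frac1N\sum_{i=1}^Ne_l(X_i),\qquad\frac1N\sum_{i=1}^NY_i\,1\{|Y_i|\leqslant N^{1/4}\}\,e_l(X_i), \tag{2.7}$$

rounded down to multiples of $1/N$. Put $\varepsilon_N=2N^{-1/8}+\omega(N^{1/4})^{1/2}$. Call a regular pair $(\bar f,\bar g)$ *feasible* if $\Psi(\bar f,\bar g)<\infty$ and

$$\Big|\int e_l\bar f-\hat a_l\Big|\leqslant\varepsilon_N,\qquad\Big|\int e_l\bar f\bar g-\hat b_l\Big|\leqslant\varepsilon_N\qquad(l\leqslant q(N)).$$

Select a feasible pair $(\hat f_N,\hat g_N)$ whose value of $\Psi$ is within $1/N$ of the infimum over feasible pairs, and set

$$\hat\delta_N=\int\hat f_N^{\,r}\,\partial_1\hat g_N . \tag{2.8}$$

If no pair is feasible, set $\hat\delta_N=0$. One selection is made for each of the countably many values of the rounded coefficients, so $\hat\delta_N$ is measurable.

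**Theorem 1.** *Suppose that $\Phi$ is superlinear and that either $d=1$ or $\Theta$ is superlinear. Then $\hat\delta_N\to\delta$ almost surely under every law in $\mathcal P(\Phi,\Theta)$.*

**Proof.** Jensen's inequality gives $\int f\Phi(|g|)\leqslant E\Phi(|Y|)$, so $\Psi(f,g)<\infty$. By Hoeffding's inequality, the probability that some average in (2.7) differs from its mean by more than $N^{-1/8}$ is at most $4N\exp(-N^{1/4}/2)$. Truncation changes each mean by at most $\omega(N^{1/4})E\Phi(|Y|)$. By the Borel–Cantelli lemma, the true pair is almost surely feasible for all large $N$.

On this event,

$$\limsup\Psi(\hat f_N,\hat g_N)\leqslant\Psi(f,g), \tag{2.9}$$

and the Hermite coefficients of $\hat f_N$ and $\hat f_N\hat g_N$ converge to those of $f$ and $\nu$. Moreover, $\int\hat f_N|\hat g_N|\leqslant1+\omega(1)\Psi(\hat f_N,\hat g_N)$ is bounded. Hence (2.2) holds. Lemma 3 and (2.9) give $\liminf\sigma\hat\delta_N\geqslant\sigma\delta$ for both signs $\sigma$. $\square$

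## 3. Non-existence of consistent estimators

Call a law *smooth* if $E|Y|<\infty$, the functions $f$ and $g$ are infinitely differentiable, $f>0$ everywhere, and $g(x)F(x)\to0$ as $\|x\|\to\infty$. We consider five classes of smooth laws, defined by the following restrictions.

| Case | Dimension | Response | Density | Integrability |
|---|---|---|---|---|
| (i) | $d\geqslant2$ | $Y\in\{0,1\}$ | no restriction | (B1), (B2) |
| (ii) | $d\geqslant1$ | integrable | bounded | (B1), (B2) |
| (iii) | $d\geqslant1$ | $Y\in\{0,1\}$ | bounded | (B2) |
| (iv) | $d\geqslant1$ | $Y\in\{0,1\}$ | bounded | (B1) |
| (v) | $d\geqslant2$ | $Y\in\{0,1\}$ | bounded | (B1), and (B2) with $\partial_1F$ in place of $\nabla F$ |

In Case (iii), $\delta$ means the right side of (1.1).

The examples are assembled from pieces with disjoint supports. Let $I=(0,1)^d$ and $I^*=(-1,2)^d$. A *block* $Q$ consists of a density $f\in C_c^\infty(I^*)$ and a conditional law of $Y$ given $X=x$ for every $x$. We require that $Y$ be uniformly bounded, that $Y=0$ for $x$ outside a compact subset of $I$, and that $g\in C^\infty$. Except in Case (ii), we also require $Y\in\{0,1\}$. A block is *positive* if $f>0$ on $\bar I$.

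The *cost* of a block is $\sup|g|F+E|Y|$, plus the integrals in the last column of the table, plus $\sup f$ in the cases where the density must be bounded.

Fix a density $\pi\in C_c^\infty(I^*)$ that is positive on $\bar I$. Any block becomes positive if we make the replacement

$$f\mapsto(1-\varepsilon)f+\varepsilon\pi \tag{3.1}$$

and keep the conditional law. As $\varepsilon\to0$, the new block converges to the old one in total variation, and the costs converge.

For a binary response, $\nu=fg$ and $u=f-\nu$ are the subdensities of $X$ on $\{Y=1\}$ and $\{Y=0\}$.

**Lemma 4.** *There is a constant $c_0$ such that, for every $L$, some positive block $Q$ with binary response satisfies*

$$\delta(Q)>L,\qquad\sup f\leqslant c_0,\qquad\int|\nabla(\nu^r)|\leqslant c_0 .$$

**Proof.** For nonnegative $\nu,u\in C_c^\infty$, put

$$\Delta(\nu,u)=-r\int_{\{\nu>0\}}\nu(\nu+u)^{r-2}\,\partial_1(\nu+u).$$

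For a positive binary block this equals $\delta$, by (1.1). The functional $\Delta$ is homogeneous of degree $r$, and $\Delta(\nu,0)=0$.

Take densities $\nu_0,u_0\in C_c^\infty(I)$ with $\operatorname{supp}u_0\subset\{\partial_1\nu_0>0\}$. Note that $\nu_0>0$ on this set. Let $G$ be a primitive of $t^{r-2}$ on $(0,\infty)$. Subtracting $\Delta(\nu_0,0)$ and integrating by parts, we get

$$\Delta(\nu_0,tu_0)=r\int_{\operatorname{supp}u_0}\{G(\nu_0+tu_0)-G(\nu_0)\}\,\partial_1\nu_0 .$$

This tends to infinity with $t$, because $G$ increases without bound.

For $0<a<1/2$, let $K=\lceil a^{-r}\rceil$. For $h$ supported in $I$, write

$$h^{[K]}(x)=\sum_{i=0}^{K-1}h(Kx_1-i,x_2,\ldots,x_d).$$

This operation preserves integrals and suprema. Applied to both arguments, it multiplies $\Delta$ by $K$. Define

$$\nu=a\nu_0^{[K]},\qquad u=(1-a)\{(1-\varepsilon)u_0^{[K]}+\varepsilon\pi\}.$$

These subdensities give a positive block, with $g=\nu/(\nu+u)$ on $I$ and $g=0$ elsewhere. Its density is bounded independently of $a$ and $\varepsilon$, and

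$$\int|\nabla(\nu^r)|\leqslant Ka^r\int|\nabla(\nu_0^r)|\leqslant2\int|\nabla(\nu_0^r)|.$$

Since $\nu(\nu+u)^{r-2}\leqslant(\nu+u)^{r-1}$, dominated convergence gives

$$\delta(Q)\to Ka^r\Delta(\nu_0,(a^{-1}-1)u_0)\quad\text{as }\varepsilon\to0.$$

Choose first $a$ and then $\varepsilon$ small. $\square$

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $P_0$ be the law with $X\sim\varphi$ and $Y=0$. Fix $\chi\in C_c^\infty(I^*)$ with $0\leqslant\chi\leqslant1$ and $\{\chi=1\}=\bar I$. For each *site* $v=1,2,\ldots$, put

$$x^{(v)}=(3v,0,\ldots,0),\qquad m_v=\int\varphi(x)\chi(x-x^{(v)})\,dx .$$

The cubes $x^{(v)}+I^*$ are disjoint, so $\sum m_v\leqslant1$.

To *insert* a block $Q$ at site $v$, remove the part $\varphi(x)\chi(x-x^{(v)})\,dx$ of $P_0$ and put in its place $m_v$ times the translate of $Q$ by $x^{(v)}$. On $x^{(v)}+I$, the new density is $m_v$ times the translated density of $Q$, and the new regression function is the translated one. Outside these cubes, $g=0$. Hence an inserted block contributes $m_v^r$ times its own value to $\delta$ and to each integral in the table.

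An insertion changes probabilities by at most $m_v$. If only positive blocks are inserted, $f$ stays positive and $f,g$ stay infinitely differentiable. Below, $P$ is obtained from $P_0$ by finitely many insertions, and $P[Q]$ results from inserting $Q$ at a given unused site.

**Lemma 5.** *In each of Cases (i)–(v) there is a constant $c_1$ with the following property. Let $Q$ be a block from Lemma 4. For every $P$, unused site, sample size $N$, Borel set $S$ of samples and $\eta>0$, there is a positive block $\tilde Q$ of cost at most $c_1$ such that*

$$P[\tilde Q]^N(S)\geqslant P[Q]^N(S)-\eta. \tag{3.2}$$

**Proof.** In view of (3.1), we need not make $\tilde Q$ positive. The letters $f,g,\nu,u$ refer to $Q$.

*Case (i).* We gather the mass of $\{Y=0\}$ into narrow peaks at random points and cut holes in $\nu$ around them.

Let $a=\int\nu$, and let $\xi_1,\ldots,\xi_J$ be independent with density $u/(1-a)$. Let $k_\rho$ be a smooth density supported in $\{\|x\|<\rho\}$. Let $Q^\xi$ and $Q^\rho$ have subdensity $\nu$ on $\{Y=1\}$ and, on $\{Y=0\}$, the respective subdensities

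$$\frac{1-a}J\sum_{i=1}^Jk_\rho(\cdot-\xi_i)\qquad\text{and}\qquad u*k_\rho .$$

To generate a sample from $P[Q^\xi]$, give each observation an independent uniform index in $\{1,\ldots,J\}$. The index selects the peak if the observation comes from that part of the law. Given that the $N$ indices are distinct, the sample has law $P[Q^\rho]^N$ after averaging over $\xi$. Hence

$$\big|E_\xi P[Q^\xi]^N(S)-P[Q^\rho]^N(S)\big|\leqslant N^2/J. \tag{3.3}$$

Also $Q^\rho\to Q$ in total variation as $\rho\to0$.

Take a smooth $\zeta:\mathbb R^d\to[0,1]$ equal to 0 for $\|x\|\leqslant1$ and to 1 for $\|x\|\geqslant2$. Put $Z_\rho(x)=\prod_i\zeta((x-\xi_i)/\rho)$. Let $\chi_0\in C_c^\infty(I)$ take values in $[0,1]$ and equal 1 on $\operatorname{supp}\nu$. Define

$$\tilde\nu=\nu Z_{2\rho},\qquad\tilde u=\frac{1-\int\tilde\nu}J\sum_{i=1}^Jk_\rho(\cdot-\xi_i),\qquad\tilde f=\tilde\nu+\tilde u,\qquad\tilde g=\chi_0Z_\rho .$$

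Then $\tilde g=1$ on the open set $\{\tilde\nu>0\}$ and $\tilde g=0$ on the open set $\{\tilde u>0\}$. For small $\rho$, this defines a binary block $\tilde Q$ whose total variation distance from $Q^\xi$ is $O(J\rho^d)$, uniformly in $\xi$. It satisfies $\tilde g\tilde F\leqslant c_0^r$, $\int\tilde F|\nabla\tilde g|=0$, and

$$\int\tilde g|\nabla\tilde F|=\int|\nabla(\tilde\nu^r)|\leqslant c_0+rc_0^r\,J(2\rho)^{d-1}\int|\nabla\zeta|. \tag{3.4}$$

Choose $J>2N^2/\eta$ and then $\rho$ small. Since $d\geqslant2$, the right side of (3.4) is then at most $c_0+1$. By (3.3), some value of $\xi$ gives (3.2).

*Case (ii).* Keep $f$. With probability $1-\varepsilon$, draw $Y$ as under $Q$, and with probability $\varepsilon$, set $Y=-(1-\varepsilon)g(X)/\varepsilon$. Then $\tilde g=0$ and $E|Y|\leqslant2$, so the cost is at most $c_0+2$. Taking $\varepsilon<\eta/N$ gives (3.2).

*Case (iii).* For small $h>0$, choose a smooth $\tau:\mathbb R\to\mathbb R$ with $|\tau(t)-t|\leqslant h$ that is constant on each interval $[kh+h^2,(k+1)h-h^2]$, $k\in\mathbb Z$. Choose a smooth $\gamma:\mathbb R\to[0,1]$ that vanishes within distance $h^2$ of $h\mathbb Z$ and equals 1 at distance at least $2h^2$. Define a binary block by

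$$\tilde f(x)=\kappa f(\tau(x_1),\ldots,\tau(x_d)),\qquad\tilde g(x)=g(x)\prod_j\gamma(x_j),$$

where $\kappa$ is the normalizing constant. Then $\tilde g\nabla\tilde F=0$ and $\tilde f\leqslant\kappa c_0$. As $h\to0$, we have $\kappa\to1$ and $\tilde Q\to Q$ in total variation. This gives (3.2).

*Cases (iv) and (v).* Put $j=1$ in Case (iv) and $j=2$ in Case (v). In each strip $kh\leqslant x_j<(k+1)h$, we assign a random half to $Y=1$ and the other half to $Y=0$.

Take $\alpha\in C_c^\infty((0,1/2))$ with $0\leqslant\alpha\leqslant2$ and $\alpha=2$ on $[h,1/2-h]$. Let the $\theta_k$ be independent and uniform on $\{0,1/2\}$. Put

$$\tilde\nu=\kappa\nu\sum_k\alpha(x_j/h-k-\theta_k),\qquad\tilde u=\kappa u\sum_k\alpha(x_j/h-k-\tfrac12+\theta_k),$$

where $\kappa$ makes $\tilde f=\tilde\nu+\tilde u$ a density. Each sum has average $1-O(h)$ across each strip, and $u,\nu$ are Lipschitz with compact support. So $\kappa\to1$ uniformly in $\theta$ as $h\to0$.

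The supports of $\tilde\nu$ and $\tilde u$ are disjoint and compact. Choose $\tilde g\in C_c^\infty(I)$ with values in $[0,1]$, equal to 1 on the first and to 0 on the second. Then $\tilde f\leqslant2\kappa c_0$ and $\int\tilde F|\nabla\tilde g|=0$. In Case (v) the sums do not depend on $x_1$, so also

$$\int\tilde g|\partial_1\tilde F|=\int|\partial_1(\tilde\nu^r)|\leqslant(2\kappa)^rc_0 .$$

Thus the cost is bounded as required.

Let $P^\theta$ be the measure obtained from $P[\tilde Q]$ by replacing $\kappa$ with 1. The two measures differ by $o(1)$ in total variation, uniformly in $\theta$. The expectation of each sum above lies in $[0,1]$ and equals 1 outside a subset of $I^*$ of measure $O(h)$. Hence $E_\theta P^\theta\to P[Q]$ in total variation.

The restrictions of $P^\theta$ to different translated strips are independent. Therefore $E_\theta(P^\theta)^N$ and $(E_\theta P^\theta)^N$ agree on the set of samples whose $N$ design points lie in different strips. The $P[Q]^N$-probability of this set tends to one. It follows that

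$$\liminf_{h\to0}E_\theta P[\tilde Q]^N(S)\geqslant P[Q]^N(S),$$

and some $h$ and $\theta$ give (3.2). $\square$

**Theorem 2.** *In each of Cases (i)–(v), no sequence of estimators $T_N$ converges to $\delta$ in probability under every law of the class.*

**Proof.** Suppose that $T_N$ does. We construct laws $P_k$ by inserting positive blocks of cost at most $c_1$ at sites $v_1<v_2<\cdots$, starting with $v_1=1$.

Suppose that $P_{k-1}$ and $v_k$ have been chosen. By Lemma 4, there is a block $Q$ such that

$$\delta(P_{k-1}[Q])=\delta(P_{k-1})+m_{v_k}^r\delta(Q)>k .$$

The law $P_{k-1}[Q]$ is smooth, with bounded density and compactly supported $g$. Its response is binary except in Case (ii). So it belongs to the class, and there is an $N_k>N_{k-1}$ (with $N_0=1$) such that

$$P_{k-1}[Q]^{N_k}(T_{N_k}>k)>1-1/k .$$

By Lemma 5, there is a positive block $\tilde Q$ of cost at most $c_1$ such that $P_k=P_{k-1}[\tilde Q]$ satisfies

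$$P_k^{N_k}(T_{N_k}>k)>1-2/k .$$

Finally, choose $v_{k+1}>v_k$ so large that $N_k\sum_{v\geqslant v_{k+1}}m_v<1/k$.

Let $P_\infty$ be the law obtained by making all these insertions. Its density is positive, and $f,g\in C^\infty$ because the construction is locally finite. Each integral required to be finite is at most $c_1\sum m_v^r\leqslant c_1$, and $E|Y|\leqslant c_1$. In the cases where the density must be bounded, $f\leqslant\sup\varphi+c_1$. On the $k$th cube, $|g|F\leqslant c_1m_{v_k}^r\to0$. Thus $P_\infty$ belongs to the class and $\delta(P_\infty)$ is finite. But

$$P_\infty^{N_k}(T_{N_k}>k)>1-3/k$$

for every $k$, which contradicts consistency. $\square$

**Corollary.** *An estimator of $\delta$ that is consistent in probability throughout $\mathcal P(\Phi,\Theta)$ exists if and only if $\Phi$ is superlinear and either $d=1$ or $\Theta$ is superlinear. When one exists, it can be chosen strongly consistent.*

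**Proof.** Sufficiency is Theorem 1. If $\Phi$ is not superlinear, convexity gives $\Phi(t)\leqslant ct$. Since every bounded density satisfies (B4), $\mathcal P(\Phi,\Theta)$ then contains the class of Case (ii). If $d\geqslant2$ and $\Theta$ is not superlinear, then (B4) always holds, and $\mathcal P(\Phi,\Theta)$ contains the class of Case (i). $\square$

We now return to $d=1$ and $r=2$, and consider statistics of the form

$$T_N=\frac1{N(N-1)}\sum_{i\neq j}Y_iH_N(X_i,X_j), \tag{3.5}$$

where each $H_N$ is a nonrandom bounded Borel function. The estimator of Powell et al. (1989) has this form when its bandwidth is nonrandom and its kernel has a bounded derivative. The estimator of Prakasa Rao (1995) corresponds to

$$H_N(x,y)=-2\sum_{l\leqslant q(N)}e_l'(x)e_l(y),$$

where $\{e_l\}$ is now an orthonormal basis with uniformly bounded elements and derivatives, and $q^2(N)/N\to0$. For this estimator, $\sup|H_N|=o(N^{1/2})$.

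**Theorem 3.** *Let $d=1$ and $r=2$. For every sequence (3.5), there is a smooth law with binary response, satisfying (B1) and (B2), under which $ET_N$ does not converge to $\delta$. If $\sup|H_N|=o(N^{1/2})$, then $T_N$ is inconsistent under this law.*

**Proof.** For a binary law $P$, write

$$t_N(P)=E_PT_N=\iint H_N(x,y)\,\nu_P(x)f_P(y)\,dx\,dy .$$

For fixed $N$, this is Lipschitz in total variation. It is also linear in $f_P$ when $\nu_P$ is held fixed.

Use the construction and the cost of Case (i) in Lemma 5, now with $d=1$ and $J=1$. Linearity gives $E_\xi t_N(P[Q^\xi])=t_N(P[Q^\rho])$, which replaces (3.3). The right side of (3.4) is now a constant. Letting $\rho\to0$ and using (3.1), we obtain a positive block $\tilde Q$, with cost bounded independently of $Q$, $P$ and $N$, such that

$$t_N(P[\tilde Q])\geqslant t_N(P[Q])-1.$$

Suppose that $t_N\to\delta$ for all the laws in question, and repeat the induction of Theorem 2. At step $k$, choose $Q$ and then $N_k$ so that $t_{N_k}(P_{k-1}[Q])>k+2$. Replace $Q$ by $\tilde Q$. Take $v_{k+1}$ so large that all later insertions together change $t_{N_k}$ by less than 1. Then $t_{N_k}(P_\infty)>k$ for all $k$, while $\delta(P_\infty)$ is finite. This contradiction proves the first assertion.

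The second follows because the $U$-statistic (3.5) has variance at most $2\sup|H_N|^2/N$. $\square$

## 4. Remarks

Every law covered by the theorem of Prakasa Rao (1995) is covered by Theorem 1 with $d=1$, $r=2$ and $\Phi(t)=t^2$. Condition (B1) expresses the existence of $\delta$. Condition (B2) follows from $EY^2<\infty$ and $Ef'(X)^2<\infty$ by the Cauchy–Schwarz inequality. The pair is regular because an everywhere differentiable function with locally integrable derivative is locally absolutely continuous. With the estimator (2.8), therefore, the expansion and boundary assumptions can be replaced by $E|g(X)f'(X)|<\infty$, and the second moment by a moment of any fixed order $p>1$. Cases (iv) and (ii) of Theorem 2 show that the former condition cannot be removed and that $p=1$ is not allowed.

The role of the dimension can be read from (3.4). To imitate a sample of size $N$, the construction uses a number $J$ of peaks that grows with $N$. Isolating them costs an amount of order $J\rho^{d-1}$, which can be made negligible only when $d\geqslant2$. To imitate the mean of (3.5), one peak is enough, and so Theorem 3 holds already on the line. Case (v) shows in addition that, for $d\geqslant2$, conditions (B1) and (B2) cannot be confined to the direction in which $g$ is differentiated.

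The estimator (2.8) settles a question of existence. It involves an infinite-dimensional minimization, and we claim no algorithm, rate or limit distribution for it. We do not know whether some estimator linear in $Y_1,\ldots,Y_N$, with weights depending on all the design points, is consistent under the hypotheses of Theorem 1.
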